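# Symmetric Hopfield replay: the sharp capacity for a random trajectory

Claude

*Autonomous unpublished manuscript*

## Problem and notation

Draw $s^1,\dots,s^{m+1}$ independently and uniformly from $\{-1,1\}^n$. A network with real symmetric couplings $J$, zero diagonal and biases $h$ *replays* this trajectory if

$$s_i^{t+1}\big((Js^t)_i+h_i\big)>0\qquad(i\le n,\ t\le m).$$

Started at $s^1$ and updated in parallel, it then visits the states in order without a wrong bit. There are no hidden neurons and no bound on the weights. Let $q_n(m)$ be the probability that such a network exists, and put

$$\boxed{\alpha_{\rm seq}=\sup\{u>0:\ q_n(\lfloor un\rfloor)\to1\}.}$$

The report [R5] studies the price of symmetry for fixed points, whose capacity it places in $[1,2-10^{-29}]$. I ask for the price when the states must be visited in turn. Without symmetry the capacity is Cover's value 2 [C65]. With symmetry no cycle is longer than two [GO80], so the trajectory must be a transient. I know of no earlier estimate of $\alpha_{\rm seq}$ beyond the upper bound 2.

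**Answer.** For $0<u<1$, let $\nu$ be the Marchenko–Pastur law with mean 1 and variance $u$. Let $g$ be standard normal, with distribution function $\Phi$. Put

$$p=\frac u2,\qquad \gamma=\iint\frac{(x-y)^2}{2(x+y)}\,d\nu(x)\,d\nu(y),\qquad \theta=\frac{\gamma(1-p)}{p(1-\gamma)},$$

$$z=\Phi^{-1}(u),\qquad \mu_\pm=\mathbb E(g+z)_\pm,\qquad \Xi(u)=\frac{\mu_-}{\mu_+}-\theta .$$

Then $\alpha_{\rm seq}$ is the only point of $(1/2,1)$ where $\Xi$ changes sign, and

$$0.526<\alpha_{\rm seq}<0.527 .$$

At every larger load the replay probability tends to zero (Theorem E).

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_1$ is the sum of absolute entries, and $A_t$ is column $t$ of $A$. Constants $c,C,\varepsilon_0>0$ depend only on $u$. "Whp" means with probability tending to one. Facts (F1)–(F5) on sign matrices are in Appendix E.

## How the argument for $\alpha_{\rm seq}$ works

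**Symmetry confines the fields to a subspace.** Let $S$ be the $n\times m$ matrix with columns $s^1,\dots,s^m$, where $m<n$. Let $P$ be the orthogonal projector onto $\{SA:A^\top=-A\}$. If $S$ has full rank, then $Y=JS$ for some symmetric $J$ exactly when $S^\top Y$ is symmetric, that is, when $PY=0$. Replay without biases asks whether $\ker P$ meets the open orthant with signs $s_i^{t+1}$. The subspace and the orthant are built from the same bits.

**Half the fields are pushed toward zero.** Add an independent state $s^0$, and put

$$V_{it}=\tfrac12(s_i^{t+1}+s_i^{t-1}),\qquad U_{it}=\tfrac12(s_i^{t+1}-s_i^{t-1}),\qquad M_{it}=V_{it}^2 .$$

Replaying fields $Y=JS$ satisfy $\|Y_t\|_1-\|Y_{t-1}\|_1=2\sum_i(1-M_{it})|Y_{it}|$. Unless they grow geometrically, they nearly vanish where $M_{it}=0$. The remaining face of the orthant has statistical dimension about $nm/4$, against about $m^2/2$ equations. This count suggests capacity $1/2$.

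**The subspace leans toward the trajectory.** The projector $P$ takes a fraction $p$ of the squared norm of a generic matrix. From $V$, the centre of that face, it takes only $\gamma<p$. Theorem A accounts for this exactly. It yields an approximate solution when $\Xi>0$ and an approximate dual certificate when $\Xi<0$.

**Approximation suffices.** A small error could still matter if an exact solution or certificate were concentrated on few entries. Theorems B and C exclude this, for all weight scales at once.

## Results

Let $W$ be an $n\times m$ matrix of fresh independent signs, and put $\xi_{it}=(s_i^{t+1},s_i^{t-1},W_{it})$. In scalar expectations, $\xi=(\xi_+,\xi_-,\xi_*)$ is a triple of independent signs, independent of $g$, and $v=(\xi_++\xi_-)/2$.

**Theorem A (Gaussian fields).** Let $m/n\to u\in(0,1)$. Let $\psi(g,\xi)=pg+\mu v+f(g,\xi)$ be Lipschitz in $g$, with $0\le\partial_g\psi\le1$. Suppose that $f$ is orthogonal to $1,g,\xi_+,\xi_-$ and that

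$$\mathbb Ef^2+\theta\mu^2/2=p(1-p).\tag{1}$$

Exclude the case where $\psi$ is affine in $g$ with all slopes in $\{0,1\}$. Then there is a random matrix $X$ for which $Y_{it}=\psi(X_{it},\xi_{it})$ and $\Lambda=Y-X-(1-\theta)\mu V$ satisfy

$$\mathbb E\|PY\|^2+\mathbb E\|\Lambda-P\Lambda\|^2=o(n^2).$$

If $\varphi$ is Lipschitz, or the square of a Lipschitz function, the average of $\varphi(X_{it},\xi_{it})$ over a uniformly chosen row or column tends in $L^1$ to $\mathbb E\varphi(g,\xi)$.

*Meaning.* The dependence between subspace and orthant enters through the single number $\theta$.

*Contribution to $\alpha_{\rm seq}$.* Condition (1) produces $\Xi$.

**Theorem B (Replaying fields are spread out).** Let $m/n\to u\in(1/2,1)$. Whp, every $Y=JS+h\mathbf 1^\top$ with $J$ symmetric and all $s_i^{t+1}Y_{it}\ge0$ satisfies $\|Y\|_1\ge cn\|Y\|$.

*Meaning.* Above load $1/2$, the fields cannot concentrate on a vanishing fraction of their entries.

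*Contribution to $\alpha_{\rm seq}$.* An approximate certificate rules out every network.

**Theorem C (Masked $\ell_1$ coercivity).** Let $m/n\to u\in(1/2,1)$. For an antisymmetric $A$ with all $A_{t,t+1}=0$, and $b\in\mathbb R^m$, put

$$d_{it}=M_{it}\big(s_i^{t+1}(SA)_{it}+b_t\big),\qquad \rho_t=\frac1n\sum_i|d_{it}|.$$

Whp the following hold for all such $A$ and $b$.

1. $\sum_t\rho_t\ge c\sum_t\|A_t\|$.
2. If $d_{it}\ge0$ for every $i$, and $B\subset[m]$ has size at most $\varepsilon_0n$, then $b_t\ge c\rho_t-C\|A_t|_{B^c}\|$.

*Meaning.* The entries with $M_{it}=1$ already control a certificate, apart from its two diagonals next to the main one.

*Contribution to $\alpha_{\rm seq}$.* An approximate solution rules out every certificate, although it has no slack on half the constraints.

**Theorem D (The diagonal is free).** Let $m/n\to u\in(0,1)$. Whp, every $Y\in\ker P$ equals $JS$ for a symmetric $J$ with zero diagonal.

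*Contribution to $\alpha_{\rm seq}$.* It converts fields into a network.

**Theorem E (Replay capacity).** The function $\Xi$ changes sign exactly once on $(1/2,1)$. It does so at $\alpha_{\rm seq}$, which lies in $(0.526,0.527)$. Fix $u>0$ and let $m=\lfloor un\rfloor$.

- If $u<\alpha_{\rm seq}$, then whp a symmetric network with zero diagonal and $h=0$ replays the trajectory.
- If $u>\alpha_{\rm seq}$, then whp no symmetric network replays it, even with arbitrary diagonal and biases.

*Proof.* Fix $u\in(1/2,1)$ and put

$$\mu=\sqrt{\mu_+\mu_-/\theta},\qquad \delta=\mu-\mu_+,\qquad \psi=v\big((vg+z)_++\delta\big).$$

Thus $\delta$ has the sign of $\Xi(u)$. We have $\mathbb E\psi=0$, $\mathbb Eg\psi=p$ and $\mathbb E\xi_\pm\psi=\mu/2$. Since $\operatorname{Var}(g+z)_+=u-\mu_+\mu_-$, we get $\mathbb Ef^2=(u-\mu_+\mu_-)/2-p^2$. So (1) holds. Take $X,Y,\Lambda$ from Theorem A.

**Failure when $\Xi(u)<0$.** Where $M_{it}=1$,

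$$s_i^{t+1}\Lambda_{it}\ge z+\delta-(1-\theta)\mu=\mu_-(\mu_+/\mu-1)=:\delta'>0 .$$

Outside its first and last columns, $U$ equals $S$ times an antisymmetric tridiagonal matrix. So for fixed $K$, the matrix $\Lambda+KU$ is whp within $o(n)$ of $SA$ for some antisymmetric $A$. Its row averages tend to zero, so (F1) gives $\|Ae\|=o(\sqrt n)$ for $e=\mathbf 1/\sqrt m$. Replacing $A$ by $(I-ee^\top)A(I-ee^\top)$, we may assume $A\mathbf 1=0$.

Where $M_{it}=0$, the signed entry of $\Lambda+KU$ is $K-s_i^{t+1}X_{it}$. Given $\zeta>0$, take $K$ large. Then whp $SA$ is within $\zeta n$ of a matrix whose signed entries are all at least $\delta'$.

Any replaying fields $Y'=JS+h\mathbf 1^\top$ are orthogonal to $SA$. Hence $\delta'\|Y'\|_1\le\zeta n\|Y'\|$. For small $\zeta$ this contradicts Theorem B.

**Success when $\Xi(u)>0$.** Whp, all but $o(n)$ columns have $\|Y_t\|_1=(\mu/2+o(1))n$ and $\|Y_t\|\le C\sqrt n$. Rescale these columns, and replace the others by multiples of $V_t$, so that every $\|Y_t\|_1=\mu n/2$. We still have $\|PY\|=o(n)$ and $\|Y_t\|\le C\sqrt n$. The signed entries of $Y$ are at least $\delta/2$ where $M_{it}=1$, and are zero elsewhere.

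Suppose an antisymmetric $A'\ne0$ has all $s_i^{t+1}(SA')_{it}\ge0$. Let $A$ be $A'$ with the entries $(t\pm1,t)$ set to zero. Put $b_t=A'_{t+1,t}+A'_{t-1,t}$, reading entries outside the matrix as zero. Then all $d_{it}\ge0$, and $\sum_tb_t=0$. If $A=0$, this forces $b=0$ and then $A'=0$. So we may normalize $\sum_t\|A_t\|=n$.

Fix $\zeta>0$. The sets $B_K=\{t:\|A_t\|>K\}$ satisfy $\int_0^\infty|B_K|\,dK=n$. Hence some $K\in[1/\varepsilon_0,e^{1/\zeta}/\varepsilon_0]$ has $K|B_K|\le\zeta n$. Write $B=B_K$, so that $|B|\le\varepsilon_0n$, and let $\tilde A$ be $A$ with its $B\times B$ block set to zero. By antisymmetry,

$$\|\tilde A\|^2\le2Kn,\qquad \sum_{t\in B}\|\tilde A_t\|\le\sqrt{|B|Kn}\le\sqrt\zeta\,n .$$

Therefore

$$\sum_t\Big(\langle Y_t,S\tilde A_t\rangle+\frac{\mu n}2b_t\Big)=\langle PY,S\tilde A\rangle=o(n^2).$$

A term with $t\notin B$ is at least $\delta n\rho_t/2$. By Theorem C(2), a term with $t\in B$ is at least $cn\rho_t-Cn\|\tilde A_t\|$. Thus $\sum_t\rho_t\le C\sqrt\zeta\,n+o(n)$, which contradicts Theorem C(1) for small $\zeta$.

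So the range of $P$ meets the closed orthant only at zero. By Gordan's alternative, $\ker P$ meets the open orthant. Theorem D supplies the network.

**One sign change.** Replaying a trajectory replays its initial segments. Hence, in $(1/2,1)$, every point with $\Xi>0$ lies to the left of every point with $\Xi<0$. The function $\Xi$ is real analytic, and $\Xi(0.526)>0>\Xi(0.527)$ by Appendix E. Its zeros are therefore isolated, and it changes sign once. Monotonicity in $m$ covers all remaining loads other than $\alpha_{\rm seq}$. ∎

## What stays open

The proof gives no width for the critical window. It does not cover asynchronous updates.

## Appendix A. Diagrams and Theorem A

For a sequence of random matrices, let $[F]^2$ be the limit superior of the expected mean square entry. Write $F\simeq F'$ if $[F-F']=0$. Modulo $\simeq$, the sequences of finite norm form a Banach space on which $P$ is a contraction. Here time is read modulo $m$. This alters two columns of $\xi$, which is negligible below.

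**Diagrams.** A *diagram* $\Gamma$ is a finite bipartite multigraph on neuron vertices and time vertices. It has two roots and $N$ other vertices, and none of the latter is isolated. Edges have marks in $\{-1,0,1,*\}$, distinct on parallel edges.

Label the vertices by elements of $[n]$ and $\mathbb Z_m$. An edge $(i,t)$ carries $s_i^{t+k}$ if its mark is $k$, and $W_{it}$ if its mark is $*$. Two neuron vertices *collide* if their labels agree. Two time vertices collide if their labels are within distance 2. The matrix $X_\Gamma$ is indexed by the root labels. Its entry is $n^{-N/2}$ times the sum, over collision-free labellings, of the product of the edges.

Call $\Gamma$ *primitive* if its roots are a neuron and a time, no edge joins them, and the other vertices form a connected set adjacent to both. Let $\mathcal G$ be the closed span of the primitive $X_\Gamma$.

**Counting rule.** Consider such a sum over one prescribed collision pattern, offsets included. Group the vertices into classes connected by collisions, and cancel equal variables in pairs. Among the classes without a root, say $N_0$ are *bare*, meaning that they have no surviving edge, and $N_1$ are not. The sum has $O(n^{N_1})$ distinct orthonormal monomials, each repeated $O(n^{N_0})$ times. Its $L^2$ norm is therefore

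$$O\big(n^{(N_1+2N_0-N)/2}\big).\tag{2}$$

**Entrywise products.** Multiply the $(i,t)$ entries of several primitive diagrams and a monomial $\chi$ in $\xi_{it}$. View $\chi$ as a set of edges joining the roots.

Edges within one factor never cancel, so a bare class has at least two vertices. By (2), a pattern contributes only if no summed vertex collides with a root and every other class is a singleton or a bare pair. The non-root neighbours of a bare pair also lie in bare pairs. By connectivity, entire factors cancel in pairs.

Thus the product is, up to $\simeq$, a sum over partial matchings of the factors. Each matched pair contributes its limiting covariance. The unmatched factors and $\chi$ are glued at the roots. This is Wick's formula, and it has three consequences.

- Entries of matrices in $\mathcal G$ are, at a uniformly chosen site, asymptotically jointly Gaussian and independent of $\xi_{it}$.
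- A glued diagram is $\simeq$ to $\chi$ times the Wick product of its primitive factors.
- Factors at two sites can be matched only if both pairs of roots collide. So two typical sites in one row or column are asymptotically independent. Second moments and approximation in $[\cdot]$ give the last assertion of Theorem A for every unit $X\in\mathcal G$.

Let $\mathcal N$ be the closed span of $W$ and the glued diagrams with at least two pieces. A piece is a primitive factor or an edge of $\chi$. Then $\mathcal N$, $\mathcal G$ and $V$ are mutually orthogonal in the limit. Hermite expansion shows that $f(X,\xi)\in\mathcal N$ for every unit $X\in\mathcal G$.

**Matrix products.** Multiplying $X_\Gamma$ by $S/\sqrt n$ or its transpose attaches a new root to an old root $x$ by an edge marked 0, and sums over $x$. Only the new root can collide with anything. The new edge can cancel only against an edge at $x$. So $\{x\}$ is the only class that can become bare, and (2) gives two rules.

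- Suppose $x$ has degree at least two, or its only edge is marked $*$, or it is a time vertex whose only edge is marked $\pm1$. The product is then $\simeq$ to the extended diagram.
- Suppose the only edge at $x$ is marked 0 and leads to a non-root $y$. There is then one more term: delete $x$ and make $y$ the root. Its coefficient is 1 if $x$ is a neuron and $u$ if $x$ is a time.

In both cases, collisions with the other root affect a fraction $O(1/n)$ of the entries, each by $O(1)$ in $L^2$.

Put $G=S^\top S/n$ and $H=SS^\top/n$, and let $F$ be a generator of $\mathcal N$. Both roots of $F$ obey the first rule. Repeated multiplication therefore grows and shrinks a path at each root. The diagram is primitive unless both paths are empty. Hence

$$H^kFG^l\in c_k\,\nu(y^l)F+\mathcal G,\qquad n^{-1}H^kSF^\top SG^l\in\mathcal G,\tag{3}$$

with coefficients independent of $F$. The choice $F=W$ identifies the moment $\nu(y^l)$.

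Write $V=ST$, with $T$ the average of the two cyclic shifts. Direct expansion shows that $HS$ is $\simeq$ to $(1+u)S$ plus the path with three edges. By the second rule, $SG^k=H^kS$ is a combination of paths. Its coefficient on $S$ is $\nu(x^{k+1})$, as the inner product with $S$ shows. Multiplication by $T$ marks the last edge $\pm1$, after which the time root obeys the first rule. So

$$SG^kTG^l\in\nu(x^{k+1})\,\nu(y^l)\,V+\mathcal G.\tag{4}$$

**The projector.** We have $PF=SA$, where $GA+AG=(S^\top F-F^\top S)/n$. By (F1), the spectrum of $G$ lies in $[c,C]$ outside an exponentially unlikely event. Approximate $1/(x+y)$ uniformly on $[c,C]^2$ by polynomials. This approximates $P$ in operator norm, and (3) and (4) give

$$(P-p)\mathcal N\subset\mathcal G,\qquad (P-\gamma)V\in\mathcal G.$$

The first constant is $p$ because $\mathbb E\langle W,PW\rangle\sim m^2/2$. The second is $\iint x(x-y)/(x+y)\,d\nu\,d\nu=\gamma$. Orthogonality and $P^2=P$ now show, for $F\in\mathcal N$, that

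$$[(P-p)F]^2=p(1-p)[F]^2,\qquad [(P-\gamma)V]^2=\tfrac12\gamma(1-\gamma),\tag{5}$$

and that these two matrices are orthogonal.

**The fixed point.** For unit $X\in\mathcal G$, put $F=f(X,\xi)$ and

$$\mathcal TX=\frac{(p-P)F}{p(1-p)}+\frac{\mu(\gamma-P)V}{p(1-\gamma)} .$$

By (1) and (5), $\mathcal TX$ is a unit vector of $\mathcal G$. Let $w_j$ be the squared norm of the part of $f$ of Hermite degree $j$ in $g$. Then $\sum_jjw_j=\operatorname{Var}(\partial_g\psi)\le p(1-p)$. If $X,X'$ have correlation $r<1$, then

$$[\mathcal TX-\mathcal TX']^2=\frac2{p(1-p)}\sum_jw_j(1-r^j)<2(1-r)=[X-X']^2 .$$

Equality would require the excluded case. Squared distances thus evolve by a continuous map of $[0,4]$ that lies strictly below the identity away from zero. Its iterates tend uniformly to zero, by Dini's theorem. So $\mathcal T^kX$ is Cauchy and converges to a fixed point. There,

$$Y\simeq(I-P)\Big(\frac F{1-p}+\frac{\mu V}{1-\gamma}\Big),\qquad \Lambda\simeq\frac{1-p}p\,P\Big(\frac F{1-p}+\frac{\mu V}{1-\gamma}\Big).\qquad∎$$

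## Appendix B. Sparse fields and Theorem B

**Lemma 1.** For every $\zeta>0$ there is $\varepsilon>0$ such that whp

$$|\operatorname{tr}(S^\top YS^\top Y)|\le\zeta n\|Y\|^2$$

for every $Y$ with at most $\varepsilon n$ nonzero entries in each row and each column.

*Proof.* Let $\|Y\|=1$. We give $Y$ a short description at every rank scale.

**Tests.** Fix a small $\beta>0$. A unit vector splits into a $\beta n$-sparse part and a *flat* part, whose entries are at most $(\beta n)^{-1/2}$ in size. Take $1/16$-nets of both classes in the unit balls of $\mathbb R^n$ and $\mathbb R^m$. A *test* is a pair $(x,y)$ of net points. Every matrix $Z$ has a test with $x^\top Zy\ge\|Z\|_{\rm op}/8$.

At most $e^{\tau n}$ tests have both vectors sparse, where $\tau\to0$ as $\beta\to0$. Give these cost 1. Give the other tests, at most $e^{8n}$ in number, cost $L=\lceil8/\tau\rceil$. Put $\varepsilon=\beta/L^2$ and

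$$\Psi(Z)=\|Z\|^2+(\varepsilon n)^{-1/2}\sum_{w\text{ a row or column of }Z}\|w\|_{4/3}^2 .$$

Flat vectors have $\|x\|_4^2\le(\beta n)^{-1/2}$. Hölder's inequality gives $\Psi(Y)\le3$ and $\operatorname{cost}(x,y)\,(x^\top Zy)^2\le\Psi(Z)$.

The function $\frac12\|\cdot\|_{4/3}^2$ is $\frac13$-strongly convex in its own norm [BCL94]. So if $Z$ minimizes $\Psi$ on a convex set containing $Z'$, then $\Psi(Z')\ge\Psi(Z)+\Psi(Z'-Z)/3$.

**Descriptions.** Start at $Z_0=0$. While $e_k=\|Y-Z_k\|_{\rm op}>1/n$, choose a test with $x^\top(Y-Z_k)y\ge e_k/8$ and a power of two $\lambda\in(e_k/16,e_k/8]$. Add the constraint $x^\top(Z-Z_k)y\ge\lambda$. Let $Z_{k+1}$ minimize $\Psi$ under all constraints so far. Since $Y$ stays feasible, telescoping gives $\sum_k\operatorname{cost}_k\,e_k^2\le C$.

Let $Z^{(j)}$ be the iterate closest to $Y$ in operator norm among those of total cost at most $2^j$. Each step has $O(\log n)$ choices of $\lambda$. So $Z^{(j)}$ lies in a deterministic family of size at most $\exp(2\tau n2^j)$. Choose $j_*$ with $2^{j_*}\in[n/\sqrt\tau,2n/\sqrt\tau)$. The telescoping bound gives

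$$\sum_{j=0}^{j_*}2^j\|Y-Z^{(j)}\|_{\rm op}^2\le C .$$

Let $Y^{(j)}$ be a best approximation of $Z^{(j)}$ of rank at most $2^j$, chosen by a fixed rule, and let $Y^{(-1)}=0$. Then $\|Y-Y^{(j)}\|_{\rm op}\le2\|Y-Z^{(j)}\|_{\rm op}+\sigma_{2^j}(Y)$, where $\sigma_k$ is the $k$th singular value. Put $D_j=Y^{(j)}-Y^{(j-1)}$ and $w_j=2^{j/2}\|D_j\|_{\rm op}$. It follows that

$$\sum_jw_j^2\le C,\qquad \operatorname{rank}D_j\le2^{j+1},\qquad \|Y-Y^{(j_*)}\|\le C\tau^{1/4}.$$

**Summation.** The form $\operatorname{tr}(S^\top D_jS^\top D_l)$ is quadratic in $S$. Its matrix has operator norm $\|D_j\|_{\rm op}\|D_l\|_{\rm op}$, Frobenius norm $\|D_j\|\|D_l\|$ and trace $\langle D_j,D_l\rangle$. Apply the Hanson–Wright inequality at level $7\tau n2^{\max(j,l)}$, with a union bound over the families. Together with the deterministic bound from the ranks, this gives whp

$$|\operatorname{tr}(S^\top D_jS^\top D_l)|\le Cn\,w_jw_l\min\big(\tau^{1/4}2^{|j-l|/2},\,2^{-|j-l|/2}\big).$$

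The sum over $j,l$ is at most $C\tau^{1/8}n$. Replacing $Y^{(j_*)}$ by $Y$ costs $C\tau^{1/4}n$. ∎

**Proof of Theorem B.** Suppose $\|Y\|=1$ and $\|Y\|_1\le\varepsilon^2n$, for a small fixed $\varepsilon$. Discard the entries of size at most $1/n$. The discarded part has norm at most $\varepsilon$, and at most $\varepsilon^2n^2$ entries remain.

Let $R$ and $B$ be the sets of rows and columns with more than $\varepsilon n$ remaining entries. Both have size at most $\varepsilon n$. Split the remaining entries into three matrices: $Y^{\rm c}$ in the columns $B$, $Y^{\rm r}$ in $R\times B^c$, and the rest $Y^0$. All three keep the weak sign conditions. With $\eta=S^\top h$, symmetry says

$$S^\top Y-Y^\top S=\eta\mathbf 1^\top-\mathbf 1\eta^\top.\tag{6}$$

Let $\bar S$ consist of the columns of $S$ in $B^c$, and regard $Y^0$ and $Y^{\rm r}$ as matrices on those columns. Let $Q$ project $\mathbb R^{B^c}$ onto the orthogonal complement of $\mathbf 1$ and the rows of $\bar S$ indexed by $R$.

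**The part $Y^0$.** Multiplying the $B^c\times B^c$ block of (6) by $Q$ on both sides gives

$$\|Q(\bar S^\top Y^0-Y^{0\top}\bar S)Q\|\le C\varepsilon\sqrt n .$$

The rows of $Y^0$ are sparse, and its columns are sparse and avoid $R$. By (F2), removing the two factors $Q$ changes this matrix by at most $C\omega\sqrt n\|Y^0\|$, where $\omega\to0$ as $\varepsilon\to0$. By (F2) and Lemma 1,

$$\|\bar S^\top Y^0-Y^{0\top}\bar S\|^2=2\|\bar S^\top Y^0\|^2-2\operatorname{tr}\big((\bar S^\top Y^0)^2\big)\ge m\|Y^0\|^2 .$$

Hence $\|Y^0\|\le C\varepsilon$.

**The part $Y^{\rm r}$.** Multiplying the same block by $Q$ on the right only gives $\|\bar S^\top Y^{\rm r}Q+\mathbf 1\eta_{B^c}^\top Q\|\le C\varepsilon\sqrt n$. By (F2), $\|Y^{\rm r}Q\|\le C\varepsilon$.

For a row $y$ of $Y^{\rm r}$, the vector $y-yQ$ has entries $x\cdot s^t+a$, with $x$ supported on $R$. By (F4), at least $cn$ of them have the wrong sign and size at least $c(\|x\|+|a|)$. So $\|yQ\|\ge c\|y-yQ\|$, and $\|Y^{\rm r}\|\le C\varepsilon$.

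**The part $Y^{\rm c}$.** Adding a constant to $\eta$ preserves (6), so assume $\eta_{B^c}\perp\mathbf 1$. The $B^c\times B^c$ block now gives $\|\eta_{B^c}\|\le C\varepsilon$. The $B^c\times B$ block then gives

$$\sum_{t\in B}\|\bar S^\top Y^{\rm c}_t+\eta_t\mathbf 1\|^2\le C\varepsilon^2n .$$

By (F5), $\|Y^{\rm c}\|\le C\varepsilon$. Altogether $1\le C\varepsilon$, which is false for small $\varepsilon$. ∎

## Appendix C. Fresh neurons and Theorem C

Let $|B|\le\varepsilon_0n$. Apply (F3) to $\pm A_t|_B$, choosing the sign to agree with $b_t$, and average over the neurons it provides. With (F1) this gives

$$\|A_t\|+|b_t|\le C\big(\rho_t+\|A_t|_{B^c}\|\big).\tag{7}$$

If all $d_{it}\ge0$, the negative sign gives $b_t\ge c\|A_t\|-C\|A_t|_{B^c}\|$. In that case also $\rho_t\le C\|A_t\|+(b_t)_+$. Part 2 follows. Part 1 needs a lemma.

**Lemma 2.** For every small $\zeta>0$ there is $\varepsilon>0$ such that whp, for all $A,b$ as in Theorem C, the bounds $\|A\|^2\le n$ and $\sum_t\rho_t\le\varepsilon n$ imply $\sum_t\|A_t\|\le C\zeta n$.

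*Proof.* We may take $b_t$ to minimize $\rho_t$, so that $\|b\|\le C\sqrt n$ by (7). Split the rows of $S$ into $S_1$, with $n_1=\lfloor(1+u)n/2\rfloor$ rows, and $S_2$.

**Step 1: the first neurons leave few candidates.** In this step, all matrices and the parameters of Theorem A refer to the first $n_1$ neurons. Their load $u_1=2u/(1+u)$ is below 1. The function

$$\psi=u_1v^2g+\sqrt{u_1(1-u_1)}\,(1-v^2)\,\xi_*$$

satisfies the hypotheses with $\mu=0$. It gives $PW\simeq P(M\circ X')$, where $\circ$ is the entrywise product and $\|X'\|\le Cn$ whp.

Fix $\sigma>0$, and consider the map $Z\mapsto M\circ Z$ on the range of $P$. Let $\Pi$ project onto its right singular vectors with singular values at most $\sigma$. Then $\|\Pi W\|\le C\sigma n+o(n)$ whp. Since $W$ is independent of $\Pi$, Chebyshev's inequality gives $\operatorname{rank}\Pi\le C\sigma^2n^2$ whp. Moreover, for every antisymmetric $A$,

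$$c\sqrt n\,\|A\|\le\|\Pi(S_1A)\|+\sigma^{-1}\|M\circ(S_1A)\|.\tag{8}$$

Call $A$ a *candidate* if it meets the hypotheses on these neurons for some $\|b\|\le C\sqrt n$. Apart from the $m$-dimensional contribution of $b$, the matrix $M\circ(S_1A)$ is then within $\varepsilon^{3/4}n$ of one with at most $\sqrt\varepsilon\,n^2$ nonzero entries.

Cover the two terms on the right of (8) separately, and apply (8) to differences. For any $\tau>0$, choosing first $\sigma$ and then $\varepsilon\le\zeta$ small gives a $\zeta\sqrt n$-net of the candidates with at most $e^{\tau n^2}$ points. This net is independent of the other neurons. It suffices to treat net points $A$ with $\sum_t\rho_t\le C\zeta n$.

**Step 2: split by rank.** Put $k_*=\lceil\zeta^{-2}\rceil$, $r_k=\zeta^{3k}$ and $\tau=r_{k_*}$. For some $k<k_*$, the singular values of $A$ with index in $(r_{k+1}n,r_kn]$ have squares summing to at most $\zeta^2n$. So $A=A^{\rm lo}+A^{\rm mid}+A^{\rm hi}$, with

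$$\operatorname{rank}A^{\rm lo}\le r_{k+1}n,\qquad\|A^{\rm mid}\|\le\zeta\sqrt n,\qquad\|A^{\rm hi}\|_{\rm op}\le r_k^{-1/2}.$$

Consider the pairs $(Z,b)$ with $\operatorname{rank}Z\le r_{k+1}n$, $\|Z\|\le Cn$ and $\|b\|\le C\sqrt n$. Covering the factors of the singular value decomposition gives a net of relative accuracy $\zeta$ and size at most $\exp(Cr_{k+1}n^2\log(1/\zeta))$.

**Step 3: the other neurons make $A^{\rm hi}$ small.** Fix $A$ and $(Z,b)$ in their nets. Let $x_t$ be $A^{\rm hi}_t$ with coordinates $t\pm1$ removed. By averaging over subsets, there is a set $\Omega$ of times with

$$\sum_{t:\,t\pm1\in\Omega}\|x_t|_{\Omega^c}\|\ge\tfrac18\sum_t\|x_t\|.$$

Condition on the states at times in $\Omega$. Sum $M_{it}|(SA^{\rm hi})_{it}+Z_{it}+b_ts_i^{t+1}|$ over these $t$ and over $i>n_1$. The sum is a convex, $nr_k^{-1/2}$-Lipschitz function of the remaining signs. Whp every $t$ has $\sum_{i>n_1}M_{it}\ge cn$. By Khintchine's inequality, the conditional mean is then at least $c\,n\sum_t\|x_t\|$.

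By Talagrand's inequality, a deviation of $\zeta n^2$ has probability at most $C\exp(-c\zeta^2r_kn^2)$. This beats both nets. Taking $Z$ near $S_2A^{\rm lo}$ gives $\sum_t\|x_t\|\le C\zeta n$.

At the positions $(t\pm1,t)$ we have $A^{\rm hi}=-A^{\rm lo}-A^{\rm mid}$. The $\ell_1$ norm of a diagonal of $A^{\rm lo}$ is at most its nuclear norm, which is at most $\zeta n$. For $A^{\rm mid}$, Cauchy–Schwarz gives the same bound. Hence $\sum_t\|A_t-A^{\rm lo}_t\|\le C\zeta n$.

**Step 4: all neurons make $A^{\rm lo}$ small.** For fixed $(Z,b)$, the sum $\sum_{i,t}M_{it}|Z_{it}+b_ts_i^{t+1}|$ has mean at least $\|Z\|_1/2$. Each sign affects at most two terms. By bounded differences, a deviation of $\zeta n^2$ has probability at most $2\exp(-c\zeta^2n^2)$. A union bound, with $Z$ near $SA^{\rm lo}$, gives $\|SA^{\rm lo}\|_1\le C\zeta n^2$. By (F1), $\sum_t\|A^{\rm lo}_t\|\le C\zeta n$. ∎

**Proof of part 1.** Suppose $\sum_t\|A_t\|=n$ and $\sum_t\rho_t\le\varepsilon n$. Put $B=\{t:\|A_t\|>1/\varepsilon_0\}$ and $B'=\{t:\rho_t>1\}$. Antisymmetry gives $\sum_t\|A_t|_{B^c}\|^2\le n/\varepsilon_0$. So (7) yields

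$$\sum_{t\notin B'}\|A_t\|^2\le Cn,\qquad\sum_{t\in B'}\|A_t\|\le C\sqrt\varepsilon\,n .$$

Set to zero the $B'\times B'$ block of $A$ and the entries of $b$ in $B'$. The new pair has $\|A\|^2\le Cn$, $\sum_t\rho_t\le C\sqrt\varepsilon\,n$ and $\sum_t\|A_t\|\ge n/2$. After scaling by a constant, it contradicts Lemma 2 for small $\varepsilon$. ∎

## Appendix D. The diagonal and Theorem D

Let $S^+=(S^\top S)^{-1}S^\top$. For $Y\in\ker P$, the matrix

$$J_0=YS^++S^{+\top}Y^\top-S^{+\top}S^\top YS^+$$

is symmetric and has $J_0S=Y$. Put $N=I-SS^+$. Adding $N\operatorname{diag}(d)N$ preserves both properties and changes the diagonal by $(N\circ N)d$. It remains to show that $N\circ N$ is invertible.

Let $\mathcal D_k$ be the kernel of $N\circ N$ for the matrix $S_{[k]}$ formed by the first $k$ rows $r_1,\dots,r_k$ of $S$. We have $d^\top(N\circ N)d=\|N\operatorname{diag}(d)N\|^2$. So $d\in\mathcal D_k$ exactly when $\sum_id_ix_i^2$ vanishes on $\ker S_{[k]}^\top$.

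First take $k=n_1$ as in Appendix C, and put $\Sigma_i=\sum_{j\le k,\,j\ne i}r_jr_j^\top$. The Sherman–Morrison formula, (F1) and Hoeffding's inequality give whp, uniformly in $i\ne j$,

$$N_{ii}=(1+r_i^\top\Sigma_i^{-1}r_i)^{-1}\ge c,\qquad|N_{ij}|\le|r_i^\top\Sigma_i^{-1}r_j|=o(1).$$

So the off-diagonal part of $N\circ N$ has squared norm $o(n)$, and $\dim\mathcal D_{n_1}=o(n)$.

Now add the other rows in pairs. Restriction embeds $\mathcal D_{k+2}$ in $\mathcal D_k$. Given a nonzero $d\in\mathcal D_k$, choose right inverses $L,L'$ of $S_{[k]}^\top$ with $L^\top\operatorname{diag}(d)L'\ne0$. They exist because every vector outside the kernel lies in the range of a right inverse.

If $d$ extends to $\mathcal D_{k+2}$, polarization gives $r_{k+1}^\top L^\top\operatorname{diag}(d)L'r_{k+2}=0$. A nonzero bilinear form in independent signs is nonzero with probability at least $1/4$. So each of the $cn$ pairs lowers a positive dimension with conditional probability at least $1/4$. Hence $\mathcal D_n=0$ whp. ∎

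## Appendix E. Sign matrices and the constant

**Published inputs.** The following results concern independent uniform signs.

- *Hanson–Wright at level $x$* [RV13]. A quadratic form with matrix $K$ is within $C(\sqrt x\|K\|+x\|K\|_{\rm op})$ of its mean, except with probability $2e^{-x}$.
- *Talagrand* [T95]. A convex $L$-Lipschitz function is within $x$ of its mean, except with probability $Ce^{-cx^2/L^2}$.
- *Oymak–Tropp* [OT18, Theorem II]. Let $H$ be $d\times N$ with $d\asymp N$. If a closed subset of the unit sphere has Gaussian width at most $(1-c)\sqrt d$, then whp $\|H\pi\|\ge c'\sqrt d$ on it.

**Five facts.** Let $m/n\to u\in(0,1)$. The following hold whp.

**(F1)** For all $x$, $c\sqrt n\|x\|\le\|Sx\|\le C\sqrt n\|x\|$, with exponentially small failure probability [RV09]. Also $\|Sx\|_1\ge cn\|x\|$ [L+05].

**(F2)** Adjoin the row $\mathbf 1^\top$ to $S$. Fix a small $\varepsilon$, and put $\omega=C\sqrt{\varepsilon\log(1/\varepsilon)}$. Any $3\varepsilon n$ rows have Gram matrix within $\omega n$ of $mI$ in operator norm. Any submatrix with both sides at most $3\varepsilon n$ has operator norm at most $\omega\sqrt n$.

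**(F3)** For each $t$ and each $\varepsilon_0n$-sparse $x$ with $x_{t\pm1}=0$, at least $cn$ neurons have $M_{it}=1$ and $s_i^{t+1}(Sx)_i\le-c\|x\|$.

**(F4)** For each $i$, each $\varepsilon_0n$-sparse $x$ and each real $a$, at least $cn$ times have $s_i^{t+1}(x\cdot s^t+a)\le-c(\|x\|+|a|)$.

**(F5)** Let $u>1/2$. For all $t$, all $|B|\le\varepsilon_0n$, all real $a$ and all $y$ with $s^{t+1}\circ y\ge0$, we have $\|(S^\top y+a\mathbf 1)|_{B^c}\|\ge c\sqrt n\|y\|$.

**Proof of (F2)–(F4).** Multiplying the columns by independent signs makes the extra row random. Fact (F2) is then the usual subgaussian estimate on nets of sparse vectors.

For (F3), use independence over $i$. For (F4), use independence over odd $t$. For a fixed normalized vector, the Paley–Zygmund and Chernoff inequalities give failure probability $e^{-cn}$. Take a union bound over a net of sparse vectors of small constant radius. By (F1), passing to the net spoils only a small fraction of the indices.

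**Proof of (F5).** Drop time $t+1$, adjoin the column $\pm\mathbf 1$ to $S^\top\operatorname{diag}(s^{t+1})$, and randomize the row signs. This gives a $d\times N$ matrix $H$ of independent signs, with $d/N\to u$. We need $\|H\pi\|\ge c\sqrt N\|\pi\|$ for $\pi\ge0$, after deleting any $\varepsilon_0n$ rows.

The nonnegative part of the sphere has width at most $\sqrt{N/2}$. By Oymak–Tropp and separation, whp some $x_0$ has $\|x_0\|\le C$ and $H^\top x_0\ge\mathbf 1$. Let $x$ minimize $\|(\mathbf 1-H^\top x)_+\|^2+\lambda N\|x\|^2$. Then $\|x\|\le C$, and its residual has norm at most $C\sqrt{\lambda N}$.

Let $r^{(j)}$ be the residual of the minimizer subject to $x_j=0$. It is independent of row $j$ and has norm at most $\sqrt N$. Strong convexity gives $|x_j|\le|(Hr^{(j)})_j|/(\lambda N)$, so $\mathbb Ex_j^4\le3\lambda^{-4}N^{-2}$.

Fix a small $\zeta$, and take $\lambda$ and then $\varepsilon$ small. With probability at least $2/3$, zeroing any set $B$ of at most $\varepsilon N$ coordinates of $x$ leaves a residual of norm at most $\zeta\sqrt N$. For unit $\pi\ge0$, this gives

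$$C\|(H\pi)|_{B^c}\|\ge\|\pi\|_1-\zeta\sqrt N .$$

If $\|\pi\|_1\le2\zeta\sqrt N$, then $\pi$ is within $\sqrt{2\zeta}$ of a $2\zeta N$-sparse vector. The estimates (F2) for $H^\top$ then give the required bound instead.

So the least number of rows whose deletion destroys the bound has median at least $\varepsilon N$. Changing one row changes this number by at most one. By bounded differences, it exceeds $\varepsilon N/2$ except with probability $e^{-cN}$. A union bound over $t$ and the two signs finishes the proof. ∎

**The constant.** We have $1-\gamma=2\iint xy/(x+y)\,d\nu\,d\nu$, and $x\,d\nu(x)$ is the semicircle law with mean $1+u$ and variance $u$. The sum of two independent standard semicircle variables has $2k$th moment $C_kC_{k+1}$, a product of Catalan numbers. So

$$1-\gamma=\frac1{1+u}\sum_{k\ge0}C_kC_{k+1}\Big(\frac u{4(1+u)^2}\Big)^k=\frac2u\Big(1+u-\int_0^{2\pi}(1+\cos\phi)\,|1+ue^{i\phi}|\,\frac{d\phi}{2\pi}\Big).$$

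The second equality follows by expanding the modulus in powers of $\sin^2(\phi/2)$. Expanding it instead as $|(1+ue^{i\phi})^{1/2}|^2$ gives

$$\gamma=2\sum_{j\ge2}\binom{1/2}{\lfloor j/2\rfloor}\binom{1/2}{\lceil j/2\rceil}u^{j-1}=\frac u2-\frac{u^2}8+\frac{u^3}{32}-\frac{u^4}{64}+\frac{u^5}{128}-\frac{5u^6}{1024}+\frac{25u^7}{8192}-\cdots .$$

The terms alternate and decrease. The sixth and seventh partial sums, with $\mu_+=\Phi'(z)+uz$ and $\mu_-=\mu_+-z$, give Table 1.

Table 1. The sign change of $\Xi$.

| $u$ | $\gamma$ | $\theta$ | $z$ | $\mu_-/\mu_+$ |
|---|---|---|---|---|
| 0.526 | (0.23197, 0.23202) | (0.846, 0.847) | 0.0652… | 0.849… |
| 0.527 | (0.23236, 0.23241) | (0.846, 0.847) | 0.0677… | 0.843… |

**Literature.** The question comes from [R5]. Its positive-orthant and $\ell_1$ coercivity theorems, P and R, are the models for (F5) and Theorem C, with neurons and patterns exchanged. Gardner, Gutfreund and Yekutieli [GGY89] studied fixed points at prescribed symmetry in diluted networks, by the replica method.

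The period-two theorem is due to Goles and Olivos [GO80], and the increasing quantity $\|Y_t\|_1$ is the standard energy of parallel dynamics [GFP85]. Symmetric networks with hidden units can simulate convergent asymmetric ones [O96]. Work on sequence capacity mostly uses asymmetric couplings, as in the Hebbian value $0.269$ of [DCS98] and the designed cycles of [K+26]. Metz and Theumann [MT09] analyse one prescribed symmetric rule and do not optimize over $J$.

The diagrams of Appendix A adapt graph matrices [AMP16] and the Fourier diagrams of Jones and Pesenti [JP24]. The map $\mathcal T$ is a form of orthogonal approximate message passing [MP17]. Dudeja, Lu and Sen [DLS23] prove its universality when the signs are independent of the matrix, an assumption that fails here. The use of $\Psi$ in Lemma 1 follows the idea of Talagrand's ellipsoid theorem [T14].

## References

[AMP16] K. Ahn, D. Medarametla and A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

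[BCL94] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115 (1994), 463–482.

[C65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* EC-14 (1965), 326–334.

[DCS98] A. Düring, A. C. C. Coolen and D. Sherrington. Phase diagram and storage capacity of sequence processing neural networks. arXiv:cond-mat/9805073.

[DLS23] R. Dudeja, Y. M. Lu and S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.* 51 (2023), 1616–1683.

[GFP85] E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Appl. Math.* 12 (1985), 261–277.

[GGY89] E. Gardner, H. Gutfreund and I. Yekutieli. The phase space of interactions in neural networks with definite symmetry. *J. Phys. A* 22 (1989), 1995–2008.

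[GO80] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30 (1980), 187–189.

[JP24] C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881.

[K+26] A. Kumar, A. Khina, F. Mallmann-Trenn and E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611.

[L+05] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin. Euclidean embeddings in spaces of finite volume ratio via random matrices. *J. Reine Angew. Math.* 589 (2005), 1–19.

[MP17] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access* 5 (2017), 2020–2033.

[MT09] F. L. Metz and W. K. Theumann. Symmetric sequence processing in a recurrent neural network model with a synchronous dynamics. *J. Phys. A* 42 (2009), 385001.

[O96] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Comput.* 8 (1996), 403–415.

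[OT18] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7 (2018), 337–446.

[R5] *Symmetric Hopfield storage, lower endpoint: round 5 status.* Report dated 2026-11-10.

[RV09] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62 (2009), 1707–1739.

[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18 (2013), no. 82.

[T95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81 (1995), 73–205.

[T14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.
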